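\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\DD}{\mathbb{D}}

\title{\bf The Minimax Exponent for Forecasting Nonlinear Stochastic Delay Systems from Overlapping Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlapping patches are used to enlarge the training set of a functional forecaster. We ask how accurate a nonlinear forecaster trained on them can be. The data follow a stationary stochastic delay equation whose drift contains an unknown function of $p$ features of the past curve: its current value, lagged values and functional scores. The record is continuous and has length $T$. The features, the noise level and a linear restoring term are known, the score weights are nondegenerate, and the unknown function is compactly supported with $s\ge7$ bounded derivatives. We determine the minimax exponent of the squared error for the conditional mean curve and for the predictive distribution of one coordinate, both given the whole past curve. The exponent always exceeds the classical value $2s/(2s+p)$. A kernel estimator built from all overlapping patches attains the optimal rate, up to logarithms in boundary cases. The parametric rate $1/T$ is attainable exactly when an intersection integral for two futures with a common past is finite, and we list these cases. Conditional coverage bounds for prediction intervals follow. If the drift may also depend on the position within a patch, which removes the shift invariance that overlap exploits, then the minimax risk is polynomially larger whenever a lag or a score is present.
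\end{abstract}

\section{Introduction}

Many monitoring systems produce one long, densely sampled record, and the task is to predict its next stretch from the preceding one. Yu et al.\ (2026) treat geomagnetic indices and their solar wind drivers in this way. They cut the record into overlapping patches, reduce each patch to functional principal component (FPC) scores, and fit a linear autoregression to the scores. They argue that overlap enlarges the effective sample size. Their linear forecaster also has smaller overall errors than two nonlinear benchmarks.

This leaves open how much nonlinearity has to cost when overlap is used in full. The input of a forecast is a curve, so the cost could be severe. Even if the dynamics depend on only $p$ features of that curve, the forecast is generally not a function of their current values. For example, a delayed driver acts on the next few hours through a whole segment of its past. The natural benchmark is the rate $T^{-2s/(2s+p)}$ for an $s$-smooth function of $p$ variables (Stone, 1982). We show that, in a class of delay systems, forecasting is polynomially easier than this benchmark, and we find by how much.

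\subsection{Nonlinear Functional Forecasting: Brief Literature}

Linear prediction of functional time series is developed in Bosq (2000) and Aue et al.\ (2015), and its minimax theory in Mas and Roche (2026). Kernel methods give nonlinear forecasts (Antoniadis et al., 2006), but unstructured regression on a curve generally admits no polynomial rate (Mas, 2012). For stochastic delay equations, Rei\ss{} (2002) found minimax rates for the weight function of an affine drift.

Continuous observation can produce parametric rates in nonparametric problems with finite-dimensional inputs (Castellana and Leadbetter, 1986; Bosq, 1997). The work closest to ours concerns systems without memory. Nickl and Ray (2020) obtain $\sqrt T$ limit theorems, in weak norms, for diffusions of dimension at most three. L\"offler and Picard (2021) give minimax rates for transition operators from low-frequency data. Mou (2025) shows that ellipticity slows the growth of the variance when a discounted value function is estimated from one trajectory. For finite Markov chains, Cheikhi and Russo (2023) relate the benefit of composing one-step estimates to the crossing of trajectories. These results do not give minimax rates for nonlinear forecasts whose input is a past curve.

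\subsection{Our Contribution: Comparing Two Futures}

Under Assumptions \ref{A:feat} and \ref{A:drift} below, we determine the minimax exponent for any number of series, lags and scores (Theorems \ref{T:up} and \ref{T:low}). We characterize the systems that can be forecast at the parametric rate. They include two coupled series with one lagged value, and one series with one score of its current patch. We also bound the conditional coverage error of the resulting intervals (Corollary \ref{C:cov}), and show that the exponent drops without shift invariance (Theorem \ref{T:per}).

The upper and lower bounds come from one construction. To first order, the squared forecast error is a double integral over the lead times of two independent futures that share a past. An error in the drift contributes only where the two feature vectors agree at the scale of that error. We make this precise by Gaussian integration by parts on the branching time axis.

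Several ingredients are borrowed. The double integral is modeled on intersection local times (Geman et al., 1984), and the smoothing effect of integrating along a rough path is studied by Catellier and Gubinelli (2016). Plugging one nonparametric estimate into many functionals follows Bickel and Ritov (2003). Frequency blocks with a separate scale in each coordinate are used by Neumann and von Sachs (1997).

Section \ref{S:data} specifies the data and the targets. Section \ref{S:method} presents the forecaster and the theorems, Section \ref{S:app} evaluates the rates in examples, and Section \ref{S:conc} concludes. All proofs are in the Supplementary Materials that follow.

\section{Data and Prediction Targets}\label{S:data}

Fix a patch length $L>0$ and a horizon $h>0$. For a continuous process $X$ in $\R^d$, the patch with origin $t$ is $\X_t=(X_{t+u})_{-L\le u\le0}$. Its feature vector has $p=d+q+r$ coordinates:
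\[
Z_t=\Big(X_t;\ \ X^{i_1}_{t-\tau_1},\dots,X^{i_q}_{t-\tau_q};\ \ \int_0^L\phi_k(u)^\top X_{t-u}\,du,\ k=1,\dots,r\Big).
\]
We call these the current values, the lagged values and the scores. Here $d\ge1$ and $q,r\ge0$. The process solves
\begin{equation}\label{E:model}
dX_t=\{-X_t+b(Z_t)\}\,dt+dB_t,
\end{equation}
where $B$ is a standard Brownian motion and only $b$ is unknown.

\begin{assumption}[Nondegenerate Features]\label{A:feat}
The pairs $(i_k,\tau_k)$ are distinct, with $0<\tau_k\le L$. The weights $\phi_k:[0,L]\to\R^d$ are piecewise $C^1$, and:

(i) the functions $\phi_1,\dots,\phi_r,\phi_1',\dots,\phi_r'$ are linearly independent, derivatives being taken away from the break points;

(ii) each $\phi_k$ either vanishes near $0$, in which case $n_k=\infty$, or satisfies $\phi_k(u)=u^{n_k}\{c_k+o(1)\}$ as $u\downarrow0$ for an integer $n_k\ge0$. The monomials $u^{n_k}c_k$ with $n_k<\infty$ are linearly independent.
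\end{assumption}

Part (i) holds for sinusoids of distinct positive frequencies, such as the FPC weights of an Ornstein--Uhlenbeck patch. It excludes constant and purely exponential weights. For weights that are analytic near $0$, part (ii) holds after an invertible linear change of the scores: choose a basis adapted to the order of vanishing.

\begin{assumption}[Smooth Nonlinearity]\label{A:drift}
For an integer $s\ge7$ and constants $M,R>0$, $b$ belongs to the class $\cB$ of $C^s$ maps $\R^p\to\R^d$ that are supported in $[-R,R]^p$ and whose derivatives of orders $0,\dots,s$ are bounded by $M$.
\end{assumption}

The required smoothness does not grow with $p$. The rates below do not depend on $M$ or $R$, so a linear change of the scores does not affect them. Constants $c,C>0$ may depend on the features and on $L,h,s,M,R$, but never on $b$ or $T$.

We also use the larger class $\cB_{\rm per}$ of measurable drifts $b(t,z)$ that are $h$-periodic in $t$ and satisfy $b(t,\cdot)\in\cB$ for every $t$. Write $P^b_x$ for the law of the solution started from the patch $x$.

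\begin{prop}[Stationarity and feature density]\label{P:basic}
Let Assumption \ref{A:feat} hold.

(a) For $b\in\cB_{\rm per}$, the chain $(\X_{nh})$ has a unique invariant law $\pi_b$, under which each moment of $|x(0)|$ is bounded uniformly in $b$. Moreover,
\[
\|P^b_x(\X_t\in\cdot)-\pi_b\|_{\rm TV}\le Ce^{-ct}(1+|x(0)|),\qquad t\in h\mathbb N.
\]
For $b\in\cB$, the invariance and this bound hold for all $t\ge0$.

(b) For any measurable drift with $b(t,\cdot)\in\cB$, any $x$ and any $t\ge L+1$, the density of $Z_t$ under $P_x^b$ has norm at most $C_\ell$ in the Sobolev space $\mathcal W^{s,\ell}(\R^p)$, for every $1<\ell<\infty$. In particular, its derivatives of orders $0,\dots,s-1$ are uniformly bounded.

(c) For $b\in\cB$, the stationary density $\mu$ of $Z_t$ obeys the same bounds, and $\mu\ge c$ on $[-2R,2R]^p$.
\end{prop}

We observe $(X_t)_{-L\le t\le T}$ with $\X_0\sim\pi_b$. The targets are the conditional mean curve and the predictive distribution of the first coordinate,
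\[
m_b(t\mid x)=\E^b_xX_t\quad(0\le t\le h),\qquad F_b(y\mid x)=P^b_x(X^1_h\le y).
\]
With a test patch $\X\sim\pi_b$ independent of the record, the risks are
\[
\cR_1=\E\int_0^h|\hat m(t\mid\X)-m_b(t\mid\X)|^2dt,\qquad
\cR_2=\E\int_\R\{\hat F(y\mid\X)-F_b(y\mid\X)\}^2dy.
\]
The first is the excess squared error over the forecast block. The second is the excess continuous ranked probability score (Gneiting and Raftery, 2007). Let $\cR_i^*(\cB)=\inf\sup_{b\in\cB}\cR_i$, with the infimum over all measurable estimators, and define $\cR_i^*(\cB_{\rm per})$ likewise.

\section{Forecaster Architecture and Guarantees}\label{S:method}

\subsection{Forecaster Description}\label{S:est}

\paragraph*{Patch construction.} Every origin $t\in[0,T]$ supplies a training patch, so the overlap is complete. We pair its feature vector $Z_t$ with the observed increment $dW_t=dX_t+X_t\,dt$.

\paragraph*{Frequency representation.} Let $w_1$ be a real even Schwartz function on $\R$ whose Fourier transform is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $k=2,4,8,\dots$, put $w_k(z)=kw_1(kz)-(k/2)w_1(kz/2)$. For a block $K\in\{1,2,4,\dots\}^p$, put
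\[
w_K(z)=\prod_jw_{K_j}(z_j),\qquad N_K=\prod_jK_j,\qquad |K|=\max_jK_j.
\]
The kernel $\bar w$ is the sum of $w_K$ over the blocks with $N_K|K|^{2s}\le T$.

\paragraph*{Feature-space regression.} Define
\[
\hat\mu(z)=\frac1T\int_0^T\bar w(z-Z_t)\,dt,\qquad
\hat\nu(z)=\frac1T\int_0^T\bar w(z-Z_t)\,dW_t,\qquad
\hat b=\chi\cdot{\rm clip}(\hat\nu/\hat\mu).
\]
Here $\chi:\R^p\to[0,1]$ is smooth, equals $1$ on $[-R,R]^p$ and vanishes outside $[-2R,2R]^p$. The map clip is the projection onto the ball of radius $2M$, and the ratio is set to zero where $\hat\mu\le0$.

\paragraph*{Propagation.} Run \eqref{E:model} with $\hat b$ from the test patch, and set $\hat m=m_{\hat b}$ and $\hat F=F_{\hat b}$. Since $\hat b$ is bounded, Girsanov's theorem defines this law.

\subsection{Minimax Rates}

We attach two exponents to feature $j$. The exponent $H_j$ measures its regularity in time. The exponent $\gamma_j$ measures how slowly new noise enters it.
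\begin{center}
\begin{tabular}{lccc}
\toprule
 & current value & lagged value & score $k$\\
\midrule
$H_j$ & $1/2$ & $1/2$ & $1$\\
$\gamma_j$ & $1/2$ & $\infty$ & $n_k+3/2$\\
\bottomrule
\end{tabular}
\end{center}
On $\mathcal S=\{\beta\in\R^2:0\le\beta_1\le\beta_2,\ 1\le\beta_2\le2\}$ define
\[
p_j(\beta)=\min\{1,\gamma_j\beta_1,H_j\beta_2\},\qquad p(\beta)=\sum_{j=1}^pp_j(\beta),
\]
where $\gamma_j\beta_1$ is omitted if $\gamma_j=\infty$. Put
\begin{equation}\label{E:rho}
\rho_*=\min_{\beta\in\mathcal S}\frac{2s+\beta_1+\beta_2}{2s+p(\beta)},\qquad\rho=\min(1,\rho_*).
\end{equation}
Since $p(\beta)\le p$ and $\beta_2\ge1$, we have $\rho\ge(2s+1)/(2s+p)$.

\begin{theorem}\label{T:up}
Under Assumptions \ref{A:feat} and \ref{A:drift}, the forecaster of Section \ref{S:est} satisfies, for $T\ge2$,
\[
\sup_{b\in\cB}(\cR_1+\cR_2)\le CT^{-\rho}(\log T)^{2p}.
\]
The logarithmic factor can be removed if $\rho_*>1$. It can also be removed if $\rho_*<1$ and the minimizer in \eqref{E:rho} is unique.
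\end{theorem}

For $v,v'\in(0,1)$, let $\sigma_j(v,v')=v^{\gamma_j}+|v-v'|^{H_j}$, with $v^\infty=0$.

\begin{theorem}\label{T:low}
Under Assumptions \ref{A:feat} and \ref{A:drift}, $\cR_i^*(\cB)\ge cT^{-\rho}$ for $i=1,2$ and all large $T$. For each $i$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cR^*_i(\cB)=O(1/T)$;
\item[(b)] $\mathcal I=\int_0^1\!\int_0^1\prod_{j=1}^p\sigma_j(v,v')^{-1}\,dv\,dv'<\infty$;
\item[(c)] $\rho_*>1$;
\item[(d)] either $r=0$, $q\le1$ and $d+q\le3$; or $d=r=1$, $q=0$ and $n_1<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $b=0$, and let $Z$ and $Z'$ be the features of two independent futures with a common past. For small lead times, a multiple of $\sigma_j(v,v')$ bounds the standard deviation of the $j$-th coordinate of $Z_v-Z'_{v'}$. Thus $\mathcal I$ plays the role of an expected intersection local time. In \eqref{E:rho}, $\beta$ describes lead times of size $\kappa^{-\beta_1}$ that differ by $\kappa^{-\beta_2}$. Among frequencies of size at most $\kappa$, about $\kappa^{p(\beta)}$ fail to separate the two futures at those times.
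\end{remark}

\subsection{Uncertainty Quantification}

Let $\hat I_\alpha(x)$ be the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat F(\cdot\mid x)$. Its coverage error, conditional on the training record and on the entire past curve, is
\[
\Delta_\alpha(x)=P^b_x\{X_h^1\in\hat I_\alpha(x)\}-(1-\alpha).
\]

\begin{corollary}\label{C:cov}
Let Assumptions \ref{A:feat} and \ref{A:drift} hold, and let $r_T$ be the bound in Theorem \ref{T:up}. Uniformly over $\cB$,
\[
\E\int_0^1\Delta_\alpha(\X)^2d\alpha\le Cr_T,\qquad \E\sup_{0<\alpha<1}|\Delta_\alpha(\X)|\le Cr_T^{1/3}.
\]
\end{corollary}

In the cases of Theorem \ref{T:low}(d), the conditional coverage error is therefore $O(T^{-1/2})$ in root mean square over levels, test patches and training records. The conformal bound of Yu et al.\ (2026) concerns marginal coverage and does not need model \eqref{E:model}.

\subsection{Overlap and Shift Invariance}

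Pooling patches with different origins presumes that the dynamics are invariant under all time shifts. Segmentation at a fixed period presumes only that the resulting sequence of curves is stationary. The class $\cB_{\rm per}$ expresses this weaker premise.

\begin{theorem}\label{T:per}
Let Assumption \ref{A:feat} hold, with $s\ge7$ and $q+r\ge1$. For $i=1,2$ and all large $T$,
\[
\cR_i^*(\cB_{\rm per})\ge cT^{-\rho_0},\qquad
\rho_0=\min_{\beta\in\mathcal S}\frac{2s+\beta_1+\beta_2}{2s+\beta_2+p(\beta)}<\rho.
\]
\end{theorem}

This is a worst-case bound over the larger class. We do not claim that $\rho_0$ is attained there.

\section{Application to Driver and Score Models}\label{S:app}

\paragraph*{Lagged values.} If $r=0$, then $p(\beta)=(d\beta_1+q\beta_2)/2$. Comparing the four vertices of $\mathcal S$ gives
\[
\rho=\min\Big\{1,\ \frac{2s+2}{2s+q},\ \frac{2s+4}{2s+d+q}\Big\}.
\]
An index that responds to one delayed driver, in the spirit of the ring current equation of Burton et al.\ (1975), has $d=2$ and $q=1$. Its unknown response function has three arguments, yet the minimax forecast risk is of order $1/T$.

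\paragraph*{Functional scores.} Let $d=1$ and $q=0$, and suppose that one weight has $n_k=0$. One score gives the rate $1/T$. For $2\le r\le2s+2$, the exact rate is
\[
T^{-(6s+5)/(6s+3r+1)}.
\]
Indeed, this exponent $\bar\rho$ lies in $(1/2,1)$. The slope of $p(\beta)$ in $\beta_1$ is at least $2$ below $2/3$ and equals $1/2$ above it, while $p(\beta)$ does not depend on $\beta_2$. Hence $2s+\beta_1+\beta_2-\bar\rho\{2s+p(\beta)\}$ has its unique minimum, zero, at $(2/3,1)$.

\begin{table}[ht]
\centering
\caption{Exponents under Assumptions \ref{A:feat} and \ref{A:drift}. In every row, $\cR_i^*(\cB)$ has exact order $T^{-\rho}$. The score rows assume that one weight has $n_k=0$.}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\toprule
$(d,q,r)$ & Classical & $\rho$ & Upper bound on $\rho_0$\\
\midrule
$(2,1,0)$ & $\frac{2s}{2s+3}$ & $1$ & $\frac{2s+2}{2s+3}$\\
$(1,q,0)$, $q\ge3$ & $\frac{2s}{2s+q+1}$ & $\frac{2s+2}{2s+q}$ & $\frac{2s+2}{2s+q+2}$\\
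$(1,0,1)$ & $\frac{2s}{2s+2}$ & $1$ & $\frac{6s+5}{6s+7}$\\
$(1,0,r)$, $2\le r\le2s+2$ & $\frac{2s}{2s+r+1}$ & $\frac{6s+5}{6s+3r+1}$ & $\frac{6s+5}{6s+3r+4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{S:conc}

In model \eqref{E:model}, the difficulty of forecasting is set by how quickly two futures with a common past separate in feature space. Current values, lagged values and scores separate at different speeds, and \eqref{E:rho} converts these speeds into the minimax exponent. Regression on all overlapping patches attains it.

The analysis assumes a continuous noise-free record, known lags and weights, a known restoring term and noise level, and a compactly supported nonlinearity. It does not cover estimated FPC weights or mixed sampling cadences. The exact logarithmic factors in the boundary cases, and the rates for $s<7$, remain open.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
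\section*{Supplementary Materials}

\section{Preliminaries and Proof of Proposition \ref{P:basic}}

Under $P^0$, $W$ is a Brownian motion and $X$ is an Ornstein--Uhlenbeck process. On a time interval $I$ of bounded length, $P^b$ has density
\[
\cE_I=\exp\Big\{\int_Ib(Z_t)^\top dW_t-\tfrac12\int_I|b(Z_t)|^2dt\Big\}.
\]
Its moments of every real order are bounded, because $|b|\le M$.

We use Malliavin calculus under $P^0$ (Nualart, 2006, Chapter 1 and Section 2.2). A family is \emph{bounded in $\DD^k$} if its members and their first $k$ Malliavin derivatives are bounded in every $L^\ell$, $\ell<\infty$, uniformly in $b$, the initial patch and any time parameters. For a Cameron--Martin direction $\eta$, let $\partial_\eta$ be the directional derivative. Its adjoint is $\partial^*_\eta U=U\,W(\eta)-\partial_\eta U$, where $W(\eta)\sim N(0,\|\eta\|^2)$ is the associated Wiener integral. We need three facts.

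\begin{enumerate}
\item[(M1)] Products of families bounded in $\DD^k$ are bounded in $\DD^k$. If $U$ is bounded in $\DD^k$, then $\|\eta\|^{-1}\partial_\eta^*U$ is bounded in $\DD^{k-1}$, uniformly in $\eta$.

\item[(M2)] $Z_t$ is affine in $W$, and its Malliavin derivative $D_vZ_t$ is deterministic and bounded. Hence $a(Z_t)$ is bounded in $\DD^k$ when $a$ and its first $k$ derivatives are bounded. So are its time integrals and It\^o integrals over bounded intervals, by the differentiation rule for adapted integrands and the Burkholder--Davis--Gundy (BDG) inequality. The chain rule then shows that $\cE_I$ is bounded in $\DD^s$. Measurable dependence of $b$ on time changes nothing here.

\item[(M3)] Let $\varphi_\lambda$ be the $N(0,\lambda^2)$ density and $\Phi$ the standard normal distribution function. If $\Theta$ is affine in $W$ with variance at least $c$, and $U$ is bounded in $\DD^1$, then $|\E^0\varphi_\lambda(\Theta)U|\le C$ for all $\lambda>0$. To see this, choose $\|\eta\|\le C$ with $\partial_\eta\Theta=1$. The expectation equals $\E^0[\Phi(\Theta/\lambda)\partial_\eta^*U]$.
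\end{enumerate}

\begin{proof}[Proof of Proposition \ref{P:basic}]
(a) By variation of constants, $X_t-e^{-t}x(0)$ is a centered Gaussian vector of bounded variance plus a term bounded by $M$. Fix a multiple $t_1\ge L+1$ of $h$ and put $V(x)=|x(0)|$. Then $\E^b_xV(\X_{t_1})\le e^{-t_1}V(x)+C$.

Suppose $V(x)+V(x')\le R_0$. The $P^0$-laws of $\X_{t_1}$ from $x$ and $x'$ differ only through the mean of the nondegenerate Gaussian vector $X_{t_1-L}$. Hence $P^0_x(A)+P^0_{x'}(A^c)\ge c(R_0)$ for every event $A$ determined by $\X_{t_1}$. Cauchy--Schwarz gives $P^b_x(A)\ge cP^0_x(A)^2$. The two $P^b$-laws are therefore at total variation distance at most $1-c'(R_0)$.

Now use the argument of Hairer and Mattingly (2011). For $R_0$ large and then $\lambda$ small, maximal coupling contracts the mean of the distance $1\{x\ne x'\}\{2+\lambda V(x)+\lambda V(x')\}$ by a fixed factor. The bound on $\E V$ gives this when $V(x)+V(x')>R_0$, and the two bounds together give it otherwise. Existence, uniqueness and geometric convergence follow along multiples of $t_1$. Uniqueness gives invariance at the other stated times, and Markov kernels contract total variation. The moment bounds follow from the first sentence.

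(b) By the Markov property it suffices to take $t=L+1$. The $p$ features are linearly independent functionals of the patch. So under $P^0_x$, $Z_t$ has a fixed nonsingular covariance, and there are fixed directions $\eta_j$ with $\partial_{\eta_j}Z_t=e_j$. Let $f$ be a test function and $\iota$ a multi-index of order at most $s$. Integration by parts gives
\[
\E^b_x\,\partial^\iota f(Z_t)=\E^0_x[f(Z_t)U_\iota],
\]
where $U_\iota$ has bounded moments by (M1) and (M2). By H\"older's inequality and the boundedness of the Gaussian density, this is at most $C_\ell\|f\|_{L^{\ell/(\ell-1)}}$ in absolute value. Duality and Sobolev embedding prove (b).

(c) The upper bounds follow by averaging over $x\sim\pi_b$. Let $A$ be a ball of radius $\lambda\le1$ centered at $z\in[-2R,2R]^p$. For $x$ in a set $\{V\le C\}$ of $\pi_b$-probability at least $1/2$, we have $P^0_x(Z_{L+1}\in A)\ge c\lambda^p$. H\"older's inequality gives $P^b_x\ge c(P^0_x)^{1+1/(2p)}$ for this event, so $\int_A\mu\ge c\lambda^{p+1/2}$. Since $\mu$ is Lipschitz, $\mu(z)\ge c\lambda^{1/2}-C\lambda$. Fix $\lambda$ small.
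\end{proof}

For $b\in\cB$, put $\nu=b\mu$. Both $\mu$ and $\nu$ are bounded in every $\mathcal W^{s,\ell}$, $1<\ell<\infty$.

\begin{lemma}[Sampling error]\label{L:mom}
Let $b\in\cB$, $\|w\|_1\le C$ and $\|w\|_\infty\le CN$, with $1\le N\le T$. For every $z$ and $\ell\ge2$,
\[
\Big\|\frac1T\int_0^Tw(z-Z_t)\,dW_t-w*\nu(z)\Big\|_{L^\ell}\le C_\ell\sqrt{N/T}.
\]
The same holds with $dt$ and $\mu$ in place of $dW_t$ and $\nu$.
\end{lemma}

\begin{proof}
Extend the stationary process to all negative times. Cut $[0,T]$ into $\lceil T\rceil$ equal intervals. Let $\zeta_i$ be the integral over the $i$-th interval, and $\mathcal G_i$ the past at its right endpoint. The mean of $T^{-1}\sum_i\zeta_i$ is the stated convolution. Fix an integer $k_0\ge2L+3$. Proposition \ref{P:basic}(b) and BDG give
\[
\E(|\zeta_i|^\ell\mid\mathcal G_{i-k_0})\le C_\ell N^{\ell-1},\qquad|\E(\zeta_i\mid\mathcal G_{i-k_0})|\le C.
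\]
The variables $\zeta_i-\E(\zeta_i\mid\mathcal G_{i-k_0})$ are martingale differences along each residue class modulo $k_0$. Rosenthal's inequality (Hall and Heyde, 1980) bounds the $\ell$-th moment of a martingale by a constant times the $\ell/2$-th moment of its predictable variation plus the sum of the $\ell$-th moments of its increments. Their sum therefore has $L^\ell$ norm at most $C(\sqrt{TN}+T^{1/\ell}N^{1-1/\ell})\le C\sqrt{TN}$.

By Proposition \ref{P:basic}(a), $\|\E(\zeta_i\mid\mathcal G_{i-k})-\E\zeta_i\|_{L^\ell}\le Ce^{-ck}$ for $k\ge k_0$. Hence
\[
\E(\zeta_i\mid\mathcal G_{i-k_0})-\E\zeta_i=\sum_{k\ge k_0}\{\E(\zeta_i\mid\mathcal G_{i-k})-\E(\zeta_i\mid\mathcal G_{i-k-1})\}.
\]
For fixed $k$ the summands are martingale differences in $i$, so their sum over $i$ has norm at most $C\sqrt Te^{-ck}$. Sum over $k$.
\end{proof}

\paragraph*{Linearization.} Up to a known function, each target is $\E^b_xY$ for a random element $Y$ of a Hilbert space:
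\[
Y=(X_t)_{t\le h}\in L^2([0,h];\R^d),\qquad\text{or}\qquad Y=\big(1\{X^1_h\le y\}-1\{0\le y\}\big)_y\in L^2(\R).
\]
In both cases $\E_x^b\|Y-\E_x^bY\|^2\le C$, by variation of constants. For a bounded perturbation $\delta$, let $\mathcal Z$ be the stochastic exponential of $\int\delta(Z_v)^\top dB_v$. Girsanov's theorem and $d\mathcal Z=\mathcal Z\delta^\top dB$ give
\begin{equation}\label{E:lin}
\E^{b+\delta}_xY-\E_x^bY=J\delta(x)+{\rm Rem}(x),\qquad J\delta(x)=\E^b_x\Big[Y\int_0^h\delta(Z_v)^\top dB_v\Big].
\end{equation}
After centering $Y$, Cauchy--Schwarz and the It\^o isometry give
\begin{equation}\label{E:crude}
\|J\delta(x)\|^2\le C\!\int_0^h\!\E^b_x|\delta(Z_v)|^2dv,\qquad
\|{\rm Rem}(x)\|^2\le C\!\int_0^h\!\E_x^b(\mathcal Z_v-1)^2|\delta(Z_v)|^2dv.
\end{equation}

The operator $J$ is defined in the same way for scalar $Y$, and is unchanged if a constant is subtracted from $Y$. Write $\cE=\cE_{[0,h]}$. Then $D_v\cE=\cE\{b(Z_v)+\Xi_v\}$, where
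\[
\Xi_v=\int_v^h\{\nabla b(Z_t)D_vZ_t\}^\top\{dW_t-b(Z_t)\,dt\}.
\]
For smooth scalar $Y$, the relation $dB=dW-b\,dt$ and the duality between $D$ and the It\^o integral yield
\begin{equation}\label{E:J}
J\delta(x)=\int_0^h\E^0_x\big[\cE\,(D_vY+Y\Xi_v)^\top\delta(Z_v)\big]\,dv.
\end{equation}

\section{The Two-Futures Inequality}

Fix a patch $x_*$ at time $t_0=-L-1$. Start two Ornstein--Uhlenbeck processes $X$ and $X'$ from it. They share their noise on $[t_0,0]$ and have independent noises on $[0,h]$. Let $\mathbb E$ denote expectation over this pair and over an independent training record. Facts (M1)--(M3) hold on the Gaussian space of the pair. In particular, $\Xi_v$ is bounded in $\DD^{s-1}$, and $s-1\ge6$.

A \emph{shift} is a pair $(\eta,\eta')$ of Lipschitz paths that vanish up to time $t_0$ and agree up to time $0$. Adding it to $(X,X')$ is a Cameron--Martin translation, with squared norm
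\[
\|\eta\|^2=\int_{t_0}^h|\dot\eta+\eta|^2dt+\int_0^h|\dot\eta'+\eta'|^2dt.
\]
A shift \emph{isolates feature $j$ at $(v,v')$} if it adds $e_j$ to $Z_v$ and leaves $Z'_{v'}$, $X_h$ and $X_h'$ unchanged. Put $\bar v=\min(v,h-v)$.

\begin{lemma}[Isolating shifts]\label{L:shift}
There is $u_0>0$ such that, for $v,v'\in(0,h)$ with $0<u=|v-v'|\le u_0$:

(a) if $\gamma_j<\infty$, some shift of norm at most $C\bar v^{-\gamma_j}$ isolates feature $j$;

(b) if feature $j$ is a lagged value or a score, some shift of norm at most $Cu^{-H_j}$ isolates it.
\end{lemma}

\begin{proof}
(a) Let $\lambda=\min(\bar v,\lambda_0)$ for a small constant $\lambda_0$. Take $\eta'=0$ and $\eta_t=\zeta((v-t)/\lambda)$, with $\zeta\in C_c^\infty((-1,1);\R^d)$. This shift is supported in $(0,h)$. At time $v$ it changes no lagged value and no score with $n_k=\infty$. It adds $\zeta(0)$ to $X_v$, and it adds
\[
\lambda^{n_k+1}\int_0^1t^{n_k}\{c_k+o(1)\}^\top\zeta(t)\,dt
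\]
to each remaining score, as $\lambda\to0$.

By Assumption \ref{A:feat}(ii), the coordinates of $\zeta(0)$ and the functionals $\int_0^1t^{n_k}c_k^\top\zeta$ are linearly independent. Restrict $\zeta$ to the span of a fixed dual family. After division by the powers $\lambda^{n_k+1}$, the map from its coefficients to the changes in the features is $I+o(1)$. So feature $j$ is isolated with coefficients $O(1)$ for a current value and $O(\lambda^{-n_k-1})$ for score $k$. The norm of the shift is at most $C\lambda^{-1/2}$ times the size of the coefficients, and $\lambda\ge c\bar v$.

(b) Here we take $\eta'=\eta$. Remove the lags and the break points of the weights from $(0,L)$, and call the resulting open set $O$. By Assumption \ref{A:feat}(i), there are $2r$ functions in $C_c^\infty(O;\R^d)$ dual to $(\phi_k,\phi_k')_{k\le r}$. Let $\eta_t=\zeta(v-t)$ with $\zeta$ in their span. For small $u_0$, this shift vanishes at $h$ and changes no current or lagged value at $v$ or $v'$. The score changes at $v$ and $v'$ are
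\[
S_k=\int\phi_k(t)^\top\zeta(t)\,dt,\qquad S_k'=\int\phi_k(t+v'-v)^\top\zeta(t)\,dt.
\]
The map from the coefficients to $(S,(S'-S)/(v'-v))$ is $I+o(1)$ as $u\to0$. Any pair $(S,S')$ is therefore produced with norm at most $C(|S|+|S'|)/u$. This handles the scores.

For the lagged value $(i_k,\tau_k)$, use a tent in coordinate $i_k$ with height $1$, center $v-\tau_k$ and half-width $u$. Its norm is $O(u^{-1/2})$. For small $u_0$ it meets all the constraints on point values. It changes the scores by $O(u)$, which the preceding construction cancels with norm $O(1)$.
\end{proof}

For functions $g$ on $\R^p$ and Hilbert-valued functions $G$ of the patch, both possibly depending on the training record, put
\[
[g]=\sup_{x_*,\ 0\le v\le h}\big(\mathbb E|g(Z_v)|^{16}\big)^{1/16},\qquad\|G\|_*^2=\E\int\|G(x)\|^2\pi_b(dx).
\]
Let $\Lambda_1(K)=\max_jK_j^{1/\gamma_j}$ and $\Lambda_2(K)=\max_jK_j^{1/H_j}$, so that $1\le\Lambda_1\le\Lambda_2$.

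\begin{lemma}[Two-futures inequality]\label{L:two}
Let $b\in\cB$, and let $a:\R^p\to\R^d$ be a deterministic $C^6$ map with derivatives of orders $0,\dots,6$ bounded by $C$. Let $g$ be real-valued with $[g]\le\epsilon$. Suppose that for each $j$ with $K_j>1$ we can write $g=K_j^{-5}\partial_j^5g_j$ with $[g_j]\le\epsilon$. Suppose also that $g$ and the $g_j$ are almost surely smooth and bounded, with bounded derivatives. Then, for both targets,
\[
\|J(ag)\|_*^2\le\frac{C\epsilon^2}{\Lambda_1(K)\Lambda_2(K)}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: doubling.} Generate the test patch by drawing $x_*\sim\pi_b$ and running $P^b$ on $[t_0,0]$. It suffices to prove a bound uniform in $x_*$. Split the integral in \eqref{E:J} into a fixed number of intervals $I$ of length at most $u_0$, and bound each part separately. The square of a conditional expectation given the past is the conditional expectation of a product over two futures. We claim that this reduces the problem to terms
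\begin{equation}\label{E:double}
\iint_{I\times I}A(v,v')\,dv\,dv',\qquad A(v,v')=\mathbb E\big[\Psi\,\Gamma_{v,v'}\,g(Z_v)g(Z'_{v'})\big].
\end{equation}
Here $\Gamma_{v,v'}=\cE_{[t_0,0]}G_vG'_{v'}$, where $G_v$ is bounded in $\DD^6$ and $G'_{v'}$ is its copy on the second future. The factor $\Psi$ is a smooth function of $(X_h,X_h')$.

For the mean curve, fix a coordinate $i$ and a lead time $t$, and use $Y=X_t^i-\mathbb EX^i_t$. Then $\Psi=1$ and $G_v=\cE(D_vY+Y\Xi_v)^\top a(Z_v)$. The resulting bound is uniform in $t$.

For the distribution, put $\bar x=\mathbb EX_h^1$ and use
\[
Y_y=\Phi((y-X_h^1)/\lambda)-\Phi((y-\bar x)/\lambda).
\]
By Fatou's lemma, a bound uniform in $\lambda>0$ suffices. Treat the two terms of \eqref{E:J} separately, and integrate their squares over $y$. The term with $D_vY_y$ gives
\[
\Psi=\varphi_{\sqrt2\lambda}(X^1_h-X'^1_h),\qquad G_v=e^{v-h}\cE\,a_1(Z_v).
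\]
The other term gives $G_v=\cE\,\Xi_v^\top a(Z_v)$ and $\Psi=\int Y_yY_y'\,dy$, for which $|\Psi|\le|X_h^1-\bar x|$. This proves the claim.

\emph{Step 2: a basic bound.} If $U$ is bounded in $\DD^1$, then for each of these three factors $\Psi$,
\begin{equation}\label{E:basic}
\mathbb E|\Psi\,U\,f(Z_v)g(Z'_{v'})|\le C[f][g].
\end{equation}
For the two factors with bounded moments, this is H\"older's inequality. For the Gaussian kernel, bound the left side by
\[
(\mathbb E\Psi U^2)^{1/2}\,\{\mathbb E\Psi f(Z_v)^4\}^{1/4}\,\{\mathbb E\Psi g(Z'_{v'})^4\}^{1/4}.
\]
The first factor is bounded by (M3). For the other two, the conditional mean of $\Psi$ given the past and either future is bounded, because the other future adds independent Gaussian noise of fixed variance.

\emph{Step 3: integration by parts.} By \eqref{E:basic}, $|A|\le C\epsilon^2$. Suppose that $K_j>1$ and that $\eta$ isolates feature $j$. Then $\partial_\eta$ annihilates $\Psi$ and $g(Z'_{v'})$, while $g(Z_v)=K_j^{-5}\partial_\eta^5\{g_j(Z_v)\}$. By (M1) and \eqref{E:basic},
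\[
|A(v,v')|=K_j^{-5}\big|\mathbb E\big[\Psi\,\{(\partial_\eta^*)^5\Gamma_{v,v'}\}\,g_j(Z_v)g(Z'_{v'})\big]\big|\le C\epsilon^2(\|\eta\|/K_j)^5.
\]
If $\Lambda_1>1$, apply Lemma \ref{L:shift}(a) to a feature that attains $\Lambda_1$, and do the same with the futures exchanged. Since $\gamma_j\ge1/2$,
\[
|A(v,v')|\le C\epsilon^2(1+\Lambda_1\bar v+\Lambda_1\bar v')^{-5/2}.
\]
This also holds trivially if $\Lambda_1=1$. The function $(1+t+t')^{-5/2}$ is integrable on the positive quadrant, so \eqref{E:double} is at most $C\epsilon^2\Lambda_1^{-2}$. This settles the case $\Lambda_2=\Lambda_1$.

If $\Lambda_2>\Lambda_1$, then $\Lambda_2$ is attained by a lagged value or a score with $K_j>1$. Lemma \ref{L:shift}(b) and $H_j\ge1/2$ now give
\[
|A(v,v')|\le C\epsilon^2(1+\Lambda_1\bar v+\Lambda_2|v-v'|)^{-5/2}.
\]
The integral of this bound is at most $C\epsilon^2/(\Lambda_1\Lambda_2)$.
\end{proof}

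\section{Proofs of Theorem \ref{T:up} and Corollary \ref{C:cov}}

\begin{proof}[Proof of Theorem \ref{T:up}]
\emph{Step 1: errors by block.} Put $\epsilon_K^2=\min(N_K/T,|K|^{-2s})$. Each coordinate of $(\hat\mu-\mu,\hat\nu-\nu)$ is a sum $\sum_Kg_K$. For a retained block, $g_K$ is the centered statistic of Lemma \ref{L:mom} with kernel $w_K$. For a discarded block, it is the corresponding coordinate of $-w_K*(\mu,\nu)$.

If $K_j>1$, the Fourier transform of $w_{K_j}$ vanishes near zero. Hence $w_K=K_j^{-5}\partial_j^5w_{K,j}$, where $w_{K,j}$ is again a product of $L^1$-normalized dilates of fixed Schwartz functions, with the same Fourier support. Define $g_{K,j}$ as $g_K$, with $w_{K,j}$ in place of $w_K$. These functions have the smooth versions required by Lemma \ref{L:two}, since the integrals can be taken in any $L^2$-Sobolev space.

For retained blocks, Lemma \ref{L:mom} gives $[g_K]+[g_{K,j}]\le C\sqrt{N_K/T}$. For discarded blocks, move $s$ derivatives in a coordinate that attains $|K|$ from the kernel to $(\mu,\nu)$. Young's inequality bounds the $L^{16}(\R^p)$ norms by $C|K|^{-s}$, and $Z_v$ has a bounded density. In both cases,
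\begin{equation}\label{E:block}
[g_K]+[g_{K,j}]\le C\epsilon_K.
\end{equation}

Let $e=|\hat\mu-\mu|+|\hat\nu-\nu|$ and $\bar\epsilon=\sum_K\epsilon_K$. Then $[e]\le C\bar\epsilon$. Since $N_K\le|K|^p$, we have $\bar\epsilon\le CT^{-s/(2s+p)}(\log T)^p$. Taking $\beta=(2,2)$ in \eqref{E:rho} shows that $\rho\le(2s+4)/(2s+p)<4s/(2s+p)$. Therefore
\begin{equation}\label{E:second}
\bar\epsilon^4\le CT^{-\rho}.
\end{equation}

\emph{Step 2: second-order terms.} Let $\delta=\hat b-b$, so that $|\delta|\le3M$. Since $\chi b=b$ and $\mu\ge c$ on the support of $\chi$,
\[
\delta=\frac\chi\mu\{(\hat\nu-\nu)-b(\hat\mu-\mu)\}+\delta_2,\qquad|\delta_2|\le Ce^2,\qquad|\delta|\le Ce.
\]
Where $e$ is below a small constant, the clipping is inactive and this is Taylor's formula. Elsewhere it follows from the boundedness of $\delta$.

Consider the joint law of the training record and a stationary test path. By Cauchy--Schwarz with the Girsanov density, $\|e(Z_v)\|_{L^8}\le C\bar\epsilon$ under this law. The moments of $\mathcal Z$ are bounded, so BDG and H\"older's inequality give $\|\mathcal Z_v-1\|_{L^4}\le C\bar\epsilon$. Then \eqref{E:crude} yields $\|{\rm Rem}\|_*+\|J\delta_2\|_*\le C\bar\epsilon^2$.

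By Proposition \ref{P:basic}(c), the multipliers $\chi/\mu$ and $\chi b/\mu$ have six bounded derivatives. Apply Lemma \ref{L:two} to each block, using \eqref{E:block}. The series may be passed through $J$ by \eqref{E:crude}. We obtain
\begin{equation}\label{E:sum}
\cR_i^{1/2}\le C\sum_K\frac{\epsilon_K}{\{\Lambda_1(K)\Lambda_2(K)\}^{1/2}}+C\bar\epsilon^2.
\end{equation}

\emph{Step 3: summation.} The block with $|K|=1$ contributes $T^{-1/2}$. For $|K|=2^k>1$, define $\beta$ by $\Lambda_1=|K|^{\beta_1}$ and $\Lambda_2=|K|^{\beta_2}$. Then $\beta\in\mathcal S$ and $\log_2K_j\le kp_j(\beta)$. With $\omega=\log_2(N_K|K|^{2s}/T)$, direct substitution gives
\[
\frac{\epsilon_K^2}{\Lambda_1\Lambda_2}=T^{-\rho}\,2^{-A_1-A_2-A_3},
\]
where the following three terms are nonnegative:
\begin{gather*}
A_1=k\big[2s+\beta_1+\beta_2-\rho\{2s+p(\beta)\}\big],\qquad
A_2=\rho\sum_j\{kp_j(\beta)-\log_2K_j\},\\
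A_3=\max\{\rho\omega,-(1-\rho)\omega\}.
\end{gather*}
There are $O((\log T)^p)$ blocks with $|K|\le T$, and the others contribute $O(1/T)$ to \eqref{E:sum}. Together with \eqref{E:second}, this proves the first assertion.

To remove the logarithm, it suffices to show that $O(n^{p+1})$ blocks satisfy $A_1+A_2+A_3\le n$, uniformly in $T$ and $n\ge1$. If $\rho_*>1$, this follows from $A_1\ge ck$.

Suppose instead that $\rho_*<1$, with unique minimizer $\beta^*$. The bracket in $A_1$ is piecewise affine and nonnegative on $\mathcal S$, and vanishes only at $\beta^*$. Hence $A_1\ge ck|\beta-\beta^*|$. The bounds on $A_1$ and $A_2$ force $\log_2K_j=kp_j(\beta^*)+O(n)$ for every $j$. The bound on $A_3$ then forces $k\{2s+p(\beta^*)\}=\log_2T+O(n)$. This leaves $O(n^{p+1})$ blocks.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:cov}]
Fix the record and $x$, and write $F=F_b(\cdot\mid x)$. Both $F$ and $\hat F$ are continuous and strictly increasing, by Girsanov's theorem. By (M3), $F$ has a density bounded by $C$. Put $G(t)=F(\hat F^{-1}(t))-t$. Since $\int(F-\hat F)^2d(F-\hat F)=0$,
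\[
\int_0^1G^2dt=\int(F-\hat F)^2d\hat F=\int(F-\hat F)^2dF\le C\int(F-\hat F)^2dy.
\]
We have $\Delta_\alpha=G(1-\alpha/2)-G(\alpha/2)$, so $\int_0^1\Delta_\alpha^2d\alpha\le4\int_0^1G^2$. Moreover, $G(t)+t$ is nondecreasing with values in $[0,1]$, which implies $\sup|G|^3\le3\int_0^1G^2$. Take expectations, and apply Theorem \ref{T:up} and Jensen's inequality.
\end{proof}

\section{Proofs of Theorems \ref{T:low} and \ref{T:per}}

We bound a Bayes risk for the scalar target
\[
u_b(x)=\E^b_xf(X^1_t)-\E^0_xf(X^1_t),\qquad f(y)=y\ \text{ or }\ f(y)=\arctan y,
\]
uniformly in $t\in[h/2,h]$ and with a prior that does not depend on $t$. For the first $f$, integration over $t$ gives a lower bound on $\cR_1$. For the second, take $t=h$. The identity $\E\arctan X^1_h=\pi/2-\int F(y)(1+y^2)^{-1}dy$ and Cauchy--Schwarz give a lower bound on $\cR_2$. Since $|u_b|\le C$, we may restrict attention to estimators with $|\hat u|\le C$.

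\paragraph*{The prior.} Take real numbers $K_j\ge1$, put $N=\prod_jK_j$, and take an integer $Q\ge1$. Divide $[0,h)$ into $Q$ equal cells $I_k$. Fix a smooth $\psi$ with $1_{[-1,1]}\le\psi\le1_{[-2,2]}$. For $\iota=(i,k)$, where $i\in\mathbb Z^p$ and $|i_j|\le5K_j$, set
\[
\psi_\iota(v,z)=1\{v\bmod h\in I_k\}\prod_j\psi(8K_jz_j/R-i_j),\qquad b_\theta=e_1\sum_\iota\theta_\iota\psi_\iota.
\]
The supports lie in $[-R,R]^p$ and have bounded overlap. Let the $\theta_\iota$ be independent, with density $\epsilon^{-1}\cos^2\{\pi\theta/(2\epsilon)\}$ on $[-\epsilon,\epsilon]$. Assume that
\begin{equation}\label{E:cond}
\epsilon\le c_0(\max_jK_j)^{-s},\qquad\epsilon^2\le NQ/T,\qquad\epsilon\le T^{-c_1},
\end{equation}
for a small constant $c_0\le1$ and some fixed $c_1>0$. Then $|b_\theta|\le C\epsilon$ and $b_\theta\in\cB_{\rm per}$. If $Q=1$, then $b_\theta\in\cB$. The constants below do not depend on $K$ or $Q$, and $T$ is large.

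\paragraph*{Three reductions.} First, we replace the test law by $\pi_0$. Start from $\pi_0$ and run $P^{b_\theta}$ for a multiple of $h$ of order $(\log T)^2$. The Girsanov exponent has quadratic variation at most $C\epsilon^2(\log T)^2$. By the exponential martingale inequality, the density is at least $1/2$ outside a set of $P^0$-probability $O(T^{-2})$. Proposition \ref{P:basic}(a) now gives, for every $0\le G\le C$,
\[
\int G\,d\pi_{b_\theta}\ge\tfrac12\int G\,d\pi_0-CT^{-2}.
\]

Second, we modify the training record. Let it be stationary with $b=0$ up to time $-T'$, where $T'=h\lceil T/h\rceil$, and follow $b_\theta$ afterwards. By Proposition \ref{P:basic}(a), this changes the law of the observed part by $O(e^{-cT})$ in total variation. We reveal the whole path, which can only lower the Bayes risk.

Third, \eqref{E:lin}--\eqref{E:J} at $b=0$ remain valid for perturbations that depend on time. They give $u_{b_\theta}=\sum_\iota\theta_\iota J_\iota+O(\epsilon^2)$ uniformly in $x$, where
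\[
J_\iota(x)=\int_0^te^{v-t}\,\E^0_x[f'(X^1_t)\psi_\iota(v,Z_v)]\,dv.
\]

\paragraph*{The information bound.} We follow the proof of the van Trees inequality (Gill and Levit, 1995). Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the data. Its likelihood part has coordinates $\int_{-T'}^T\psi_\iota(v,Z_v)\,dB^1_v$, which have mean zero given $\theta$. By Proposition \ref{P:basic}(b), $Z_v$ has a bounded density at all times. Together with bounded overlap, this shows that the Fisher information matrix has norm at most $CT/(NQ)$. The prior contributes $\pi^2\epsilon^{-2}I$. By \eqref{E:cond}, $\E SS^\top\preceq C\epsilon^{-2}I$.

Put $U=\hat u-\sum_\iota\theta_\iota J_\iota$. Integration by parts in $\theta_\iota$ gives $\E(US_\iota)=J_\iota$. With norms in $L^2(\pi_0)$,
\[
\sum_\iota\|J_\iota\|^2=\E\Big\langle U,\sum_\iota S_\iota J_\iota\Big\rangle\le(\E\|U\|^2)^{1/2}\Big(C\epsilon^{-2}\sum_\iota\|J_\iota\|^2\Big)^{1/2}.
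\]
Thus $\E\|U\|^2\ge c\epsilon^2\sum_\iota\|J_\iota\|^2$.

\paragraph*{Two futures.} Fix $0<v_0<\min(1,h/2)$, smaller than every lag and such that every weight with $n_k=\infty$ vanishes on $[0,v_0]$. When $Z_v\in[-R,R]^p$, the conditional mean of $f'(X_t^1)$ given the path up to $v$ is at least $c$. Hence
\[
J_\iota(x)\ge c\int_0^{v_0}\E^0_x\psi_\iota(v,Z_v)\,dv.
\]
Let $\mathcal A$ be the set of $(v,v')\in[0,v_0]^2$ for which $v$ and $v'$ lie in the same cell $I_k$. On $\mathcal A$, we have $\sum_\iota\psi_\iota(v,z)\psi_\iota(v',z')\ge1$ whenever $|z_j|\le R/2$ and $|z_j-z_j'|\le R/(16K_j)$ for all $j$. For two Ornstein--Uhlenbeck futures with a common stationary past, it follows that
\[
\sum_\iota\|J_\iota\|^2\ge c\iint_{\mathcal A}P\Big(|Z^j_v|\le\frac R2,\ |Z^j_v-Z'^j_{v'}|\le\frac R{16K_j}\ \text{ for all }j\Big)dv\,dv'.
\]

The vector inside this probability is centered Gaussian. The difference $X_t-X'_t$ vanishes for $t\le0$ and has $L^2$ norm $O(\sqrt t)$ for $t>0$. By Assumption \ref{A:feat}(ii), $\|Z^j_v-Z'^j_v\|_{L^2}\le Cv^{\gamma_j}$. Also $\|Z'^j_v-Z'^j_{v'}\|_{L^2}\le C|v-v'|^{H_j}$; for scores, this uses the bounded variation of the weights. So $Z_v^j-Z'^j_{v'}$ has standard deviation at most $C\sigma_j(v,v')$.

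By \v Sid\'ak (1967), the probability that a centered Gaussian vector lies in a symmetric rectangle is at least the product of the marginal probabilities. Combining all the steps, the Bayes risk is at least
\begin{equation}\label{E:master}
c\epsilon^2\iint_{\mathcal A}\prod_j\min\Big\{1,\frac1{K_j\sigma_j(v,v')}\Big\}dv\,dv'-C\epsilon^4-CT^{-2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:low}]
Fix $\beta\in\mathcal S$, and choose
\[
Q=1,\qquad K_j=\kappa^{p_j(\beta)},\qquad\epsilon=c_0\kappa^{-s},\qquad\kappa^{2s+p(\beta)}=T.
\]
Then \eqref{E:cond} holds. Consider the region
\begin{equation}\label{E:region}
0\le v,v'\le v_0\kappa^{-\beta_1},\qquad|v-v'|\le\kappa^{-\beta_2}.
\end{equation}
Its area is of order $\kappa^{-\beta_1-\beta_2}$, and $K_j\sigma_j\le2$ on it. The first term of \eqref{E:master} is therefore at least $c\kappa^{-2s-\beta_1-\beta_2}$. The other two are $O(\kappa^{-4s})$, which is negligible because $\beta_1+\beta_2\le4<2s$. Hence $\cR_i^*(\cB)\ge cT^{-\rho_*}$.

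Next fix $\kappa\ge1$, and choose $Q=1$, $K_j=\kappa$ and $\epsilon^2=\kappa^p/T$. Let $T\to\infty$ in \eqref{E:master}, and then let $\kappa\to\infty$. Monotone convergence gives
\[
\liminf_{T\to\infty}T\cR_i^*(\cB)\ge c\iint_{[0,v_0]^2}\prod_j\sigma_j^{-1}\,dv\,dv'\ge cv_0^2\,\mathcal I,
\]
where the last step uses $\sigma_j(v_0v,v_0v')\le\sigma_j(v,v')$. Since $\mathcal I>0$, this completes the bound $cT^{-\rho}$. It also shows that (a) implies (b).

If $\rho_*\le1$, some $\beta$ satisfies $p(\beta)\ge\beta_1+\beta_2$. The integral of $\prod_j\sigma_j^{-1}$ over \eqref{E:region} is then at least $c$ for every $\kappa$, although the area of the region tends to zero. So $\mathcal I=\infty$, and (b) implies (c). Theorem \ref{T:up} shows that (c) implies (a).

Finally, (c) says that $p(\beta)<\beta_1+\beta_2$ throughout $\mathcal S$. For $r=0$, checking the vertices gives $q<2$ and $d+q<4$. For $r\ge1$, the point $(1,1)$ requires $(d+q)/2+r<2$, so $d=r=1$ and $q=0$. In that case $p(\beta)\le1+\beta_1/2$, so the inequality holds whenever $\beta_1>0$. It holds on the whole edge $\beta_1=0$ exactly when $n_1<\infty$. Thus (c) and (d) are equivalent.
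\end{proof}

\begin{proof}[Proof of Theorem \ref{T:per}]
Keep $K_j=\kappa^{p_j(\beta)}$ and $\epsilon=c_0\kappa^{-s}$, but take $Q=\lceil\kappa^{\beta_2}\rceil$ and $\kappa^{2s+\beta_2+p(\beta)}=T$. Again \eqref{E:cond} holds. The cells have length of order $\kappa^{-\beta_2}$, and $\beta_1\le\beta_2$. So the part of \eqref{E:region} that lies in $\mathcal A$ still has area at least $c\kappa^{-\beta_1-\beta_2}$. Then \eqref{E:master} is at least $c\kappa^{-2s-\beta_1-\beta_2}$, and the best choice of $\beta$ gives $cT^{-\rho_0}$.

Comparing denominators shows that $\rho_0<\rho_*$. Since $q+r\ge1$, we have $p(\beta)>\beta_1$ for $\beta_2=1$ and small $\beta_1>0$. Hence $\rho_0<1$ as well.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Antoniadis, A., Paparoditis, E. and Sapatinas, T. (2006). A functional wavelet--kernel approach for time series prediction. \emph{J. R. Stat. Soc. B} 68, 837--857.

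Aue, A., Norinho, D. D. and H\"ormann, S. (2015). On the prediction of stationary functional time series. \emph{J. Amer. Statist. Assoc.} 110, 378--392.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053.

Bosq, D. (1997). Parametric rates of nonparametric estimators and predictors for continuous time processes. \emph{Ann. Statist.} 25, 982--1000.

Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.

Burton, R. K., McPherron, R. L. and Russell, C. T. (1975). An empirical relationship between interplanetary conditions and Dst. \emph{J. Geophys. Res.} 80, 4204--4214.

Castellana, J. V. and Leadbetter, M. R. (1986). On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.} 21, 179--193.

Catellier, R. and Gubinelli, M. (2016). Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2323--2366.

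Cheikhi, D. and Russo, D. (2023). On the statistical benefits of temporal difference learning. arXiv:2301.13289.

Geman, D., Horowitz, J. and Rosen, J. (1984). A local time analysis of intersections of Brownian paths in the plane. \emph{Ann. Probab.} 12, 86--107.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.} 102, 359--378.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

L\"offler, M. and Picard, A. (2021). Spectral thresholding for the estimation of Markov chain transition operators. \emph{Electron. J. Stat.} 15. arXiv:1808.08153.

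Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.} 6, 1745--1778.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

Neumann, M. H. and von Sachs, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. \emph{Ann. Statist.} 25, 38--76.

Nickl, R. and Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48, 1383--1408.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Rei\ss, M. (2002). Minimax rates for nonparametric drift estimation in affine stochastic delay differential equations. \emph{Stat. Inference Stoch. Process.} 5, 131--152.

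\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

Yu, Y., Zou, S., Pulkkinen, T. and Chen, Y. (2026). Stable multivariate functional time series prediction for major geomagnetic indices. arXiv:2606.14417.

\endgroup
\end{document}
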